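# Gradient Gating on Diluted Grids and the Dual Porous Medium Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a very deep Gradient Gating (G²) network behaves alike on a grid and on the same grid with a few edges removed. For the weight-free model with gate exponent $p$, it does not. On a grid of mesh $1/N$, smoothing takes order $N^{p+2}$ layers, and the limit is a diffusion whose speed depends on the gradient. If edges are deleted independently, with any positive probability that keeps the graph supercritical, smoothing takes order $N^{2p+2}$ layers. In the plane, for $1\le p\le2$, we prove that the limit is then the dual porous medium equation $u_t=\kappa|\Delta u|^p\Delta u$, in which the gradient no longer appears.

## 1 Introduction

Deep graph neural networks tend to oversmooth: node features approach a common value as layers are added. Rusch et al. (2023) proposed G² as a remedy. Each node updates at a rate set by the $p$-th powers of its differences with its neighbors. Their analysis concerns the stability of constant states on one fixed graph, and they leave the fine-mesh limit for future work.

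Our question is whether that limit is a property of the architecture at all, or of the mesh. Without gates, the mesh hardly matters. On the grid and on a randomly diluted grid, averaging converges to a heat equation at depth $N^2$, and only the diffusivity differs (Berger & Biskup, 2007; Mathieu & Piatnitski, 2007). We show that with gates, dilution changes both the depth exponent and the equation.

**Main Contributions.**

- We identify the continuum limit of G² on the intact grid, at depth $N^{p+2}$.
- For every dimension $d\ge2$ and every $p\ge1$, we prove that arbitrarily weak dilution moves the smoothing depth to $N^{2p+2}$.
- For $d=2$ and $1\le p\le2$, we prove almost sure convergence on the diluted grid to $u_t=\kappa|\Delta u|^p\Delta u$, with a formula for $\kappa$.

## 2 Gradient Gating on Diluted Grids

Fix $d\ge2$ and $p\ge1$. Keep each edge of $\mathbb Z^d$ independently with probability $q\in(q_c,1]$, where $q_c$ is the percolation threshold. Let $\mathcal G$ be the almost surely unique infinite component, and $n_i$ the degree of node $i$. Put

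$$LX_i=\sum_{j\sim i}(X_j-X_i),\qquad S_i(X)=\sum_{j\sim i}|X_j-X_i|^p .$$

We study

$$\dot X_i=F_i(X):=\tanh\big(S_i(X)\big)\,\frac{LX_i}{n_i}.\tag{1}$$

This is system (14) of Rusch et al. (2023), with mean aggregation and with ReLU acting on nonnegative features. Its layer version is $X^{n+1}=X^n+F(X^n)$. The map $F$ is locally Lipschitz on $\ell^\infty$, and Euler steps are convex combinations. Hence features in $[0,1]$ evolve uniquely and stay in $[0,1]$. We will often use

$$S_i(X)\ge|LX_i/n_i|^p,\qquad\text{with equality at leaves.}\tag{2}$$

Let $u_0:\mathbb R^d\to[0,1]$ be uniformly continuous, and let $X^N$ solve (1) with $X_i^N(0)=u_0(i/N)$. We say that $X^N$ *converges to $u$ at depth $N^\alpha$* if, for every $R$,

$$\sup_{t\le R,\ |i|\le RN}\big|X_i^N(N^\alpha t)-u(t,i/N)\big|\to0 .$$

The following heuristic explains the two exponents. A typical edge carries a difference of order $N^{-1}$, so a typical gate is $N^{-p}$. Together with a Laplacian of order $N^{-2}$, this gives speed $N^{-p-2}$. At a leaf, however, the only difference is the Laplacian itself. A leaf moving at speed $s$ must therefore lag behind its neighbor by $s^{1/(p+1)}$, and this lag pulls on the rest of the graph. If leaves have positive density, the pull must be balanced by the macroscopic Laplacian. Thus $s^{1/(p+1)}\approx N^{-2}\Delta u$.

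## 3 Properties of G² in the Fine-Mesh Limit

Proofs are in the Supplementary Material (SM). All three propositions also hold for the layer version, by the remark that ends the SM.

**On the intact grid, the gate measures the gradient.**

**Proposition 3.1.** *If $q=1$, then $X^N$ converges at depth $N^{p+2}$ to the unique bounded viscosity solution of*

$$u_t=\frac1d\Big(\sum_{k=1}^d|\partial_ku|^p\Big)\Delta u,\qquad u(0,\cdot)=u_0.\tag{3}$$

The scheme (1) is not monotone in general. The proof in SM A.1 shows that this defect vanishes in the limit.

**Any dilution changes the smoothing depth.**

**Proposition 3.2.** *Let $q_c<q<1$. Almost surely, the following hold for every $u_0$ and $R$.*

*(i) If $t_N=o(N^{2p+2})$, then $\max_{|i|\le RN}|X_i^N(t_N)-u_0(i/N)|\to0$.*

*(ii) If $u_0$ has compact support, then*

$$\lim_{t\to\infty}\limsup_{N\to\infty}\max_{|i|\le RN}X_i^N(N^{2p+2}t)=0 .$$

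In particular, at the depth where the intact grid evolves by (3), the diluted grid still returns its input.

**On the diluted grid, the gate measures the Laplacian.** Our main result identifies the dynamics at the new depth.

**Proposition 3.3.** *Let $d=2$, $1\le p\le2$ and $\frac12<q<1$. There is a deterministic $\kappa=\kappa(p,q)\in(0,\infty)$ such that, almost surely and for every $u_0$, $X^N$ converges at depth $N^{2p+2}$ to the unique bounded viscosity solution of*

$$u_t=\kappa|\Delta u|^p\Delta u,\qquad u(0,\cdot)=u_0.\tag{4}$$

The constant comes from the *dead* nodes. These are the nodes at which every difference $X_j-X_i$ is a fixed finite linear combination of values of $LX$. They include the nodes of dangling ends, but also, for example, the midpoints of balanced Wheatstone bridges.

SM A.3 shows that dead nodes interact in finite groups. The algebraic system (8) assigns each dead node $i$ a lag $m_i$, equal to $1$ at leaves, and we set $m_i=0$ elsewhere. Then

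$$\kappa=(\sigma/\mu)^{p+1},\qquad\mu=\mathbb E\,m_0,$$

where $\sigma$ is the effective conductivity of the cluster. The other nodes conduct as they would in a linear network, and their gates leave no trace in (4).

## 4 Related Work

**Gating and transfer between graphs.** Proposition 3.4 of Rusch et al. (2023) states that constant states of G² are not exponentially stable. We know of no earlier scaling limit for G². Garcia Camargo et al. (2026) prove transfer bounds between grids and random geometric graphs for networks built from graph filters. Koke et al. (2026) show that message passing can be discontinuous under coarse-graining of strongly coupled nodes. The discontinuity found here occurs on unweighted graphs of bounded degree, and it disappears when the gate is removed.

**Homogenization.** Equation (4) is the dual porous medium equation (Bernis et al., 1993). Slow inclusions in a conducting medium recall double porosity models (Arbogast et al., 1990). There the contrast is placed in the coefficients, whereas here the gate creates it. We use the half-relaxed limits of Barles & Souganidis (1991), perturbed test functions in the spirit of Evans (1989), and a device of Barles & Georgelin (1995) for critical points.

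**Harmonic functions on percolation clusters.** Our linear estimates come from Dario & Gu (2021). Bou-Rabee et al. (2023) prove that, on the planar cluster, a function with finitely supported integer Laplacian and decay $o(1/|x|)$ has finite support. Lemma 6 below is a close relative and uses their idea of changing a single edge. We include a short proof of the form we need, based on the $K_{3,3}$ argument familiar from the spring embedding theorem of Tutte (1963).

## 5 Discussion

The continuum limit of G² depends on the microscopic structure of the graph. On a diluted planar grid, the dead nodes set the pace for all nodes, however rare they are. A depth tuned on one mesh can therefore be wrong by a factor of order $N^p$ on a nearly identical one.

These results concern the scalar, weight-free model, and they are asymptotic. Leaves have density at most $2d(1-q)^{2d-1}$, so for $q$ near $1$ we expect the effect to appear only on very large graphs.

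**Future work.** We have not identified the limit equation on the diluted grid when $p>2$ or $d\ge3$, although Proposition 3.2 gives its time scale. Lemma 3 needs $p\le2$ at nodes of degree four, and Lemma 5 needs planarity.

---

# Supplementary Material

## A Mathematical Details

We first reduce all three propositions to the construction of barriers.

**Comparison.** Let $G(\xi,M)$ be continuous, and nondecreasing in the symmetric matrix $M$. Let $u$ be a bounded upper semicontinuous viscosity subsolution of $u_t=G(\nabla u,D^2u)$ on $(0,\infty)\times\mathbb R^d$, and $v$ a bounded lower semicontinuous supersolution, both semicontinuous up to $t=0$. If $u(0,\cdot)\le u_0\le v(0,\cdot)$, then $u\le v$ (Giga et al., 1991, Theorem 2.1).

Fix $\alpha$. Let $\bar u(t,z)$ and $\underline u(t,z)$ be the largest and smallest limit points of $X^N_{i_N}(N^\alpha t_N)$ over sequences $(t_N,i_N/N)\to(t,z)$. The map $X\mapsto1-X$ preserves (1), (3) and (4). So to prove convergence, it suffices to show, for every $u_0$, that $\bar u$ is a subsolution with $\bar u(0,\cdot)\le u_0$. The symmetric statement for $\underline u$ and comparison then give $\bar u=\underline u$, which is locally uniform convergence to the unique solution.

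**Barriers.** For $K\subset\mathcal G$, let $\partial K$ be the set of nodes outside $K$ with a neighbor in $K$. For an open ball $B$, put $V_N=\{i\in\mathcal G:i/N\in B\}$ and $\bar V_N=V_N\cup\partial V_N$. Say that $X$ *touches* $\psi$ at $i$ if $X_j-X_i\le\psi_j-\psi_i$ for all $j\sim i$.

Throughout, $P$ is a polynomial of degree at most two. An *$(\varepsilon,s)$-barrier* for $P$ on $B$ is a sequence $\psi^N$ such that

$$\limsup_N\max_{i\in\bar V_N}|\psi_i^N-P(i/N)|\le\varepsilon,$$

$$\limsup_N\ \sup\{N^\alpha F_i(X):i\in V_N,\ X\text{ touches }\psi^N\text{ at }i\}\le s .$$

**Lemma 1.** *(a) Suppose that every $P$ has, on every ball, a $(0,s)$-barrier for some finite $s$. Then $\bar u(0,\cdot)\le u_0$.*

*(b) Let $\phi$ be smooth, let $\bar u-\phi$ have a local maximum at $(t_0,z)$ with $t_0>0$, and put $\xi=\nabla\phi(t_0,z)$. Suppose that every $P$ with $\nabla P(z)=\xi$ has $(\varepsilon_r,s_r)$-barriers on $B(z,r)$, where $\varepsilon_r=o(r^2)$ and $s_r\to G(\xi,D^2P)$ as $r\to0$. Then $\phi_t\le G(\xi,D^2\phi)$ at $(t_0,z)$.*

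*Proof.* Take an $(\varepsilon,s)$-barrier and $a>s$. For large $N$:

(M) On any cylinder $[t_1,t_2]\times\bar V_N$, the function $X_i^N(N^\alpha t)-\psi_i^N-at$ is maximal only where $t=t_1$ or $i\in\partial V_N$.

Indeed, at any other maximum point $X^N$ would touch $\psi^N$ with $N^\alpha F_i\ge a$.

(a) Given $z$ and $\eta>0$, choose $P=A|y-z|^2$ with $A\ge1$ and $u_0\le u_0(z)+\eta+P$. Use the ball $B(z,1)$, outside which $P\ge1$, and take $a>\max(s,0)$. By (M),
$$X_i^N(N^\alpha t)\le u_0(z)+\eta+P(i/N)+at+o(1)\quad\text{on }V_N.$$
Hence $\bar u(0,z)\le u_0(z)+\eta$.

(b) Normalize $\phi(t_0,z)=\bar u(t_0,z)$ and suppose that the conclusion fails. Let $P$ be the second-order Taylor polynomial of $\phi(t_0,\cdot)$ at $z$, plus $2\eta|y-z|^2$. Put $a=\phi_t(t_0,z)-2\eta$. For small $\eta$, and then small $r$, we have $a>s_r$ and

$$\bar u(t,y)-P(y)-a(t-t_0)\le-\eta\big(|y-z|^2+|t-t_0|\big)\quad\text{on }[t_0-r^2,t_0]\times\bar B(z,r).$$

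Choose $(t_N,i_N)$ realizing $\bar u(t_0,z)$ along a subsequence. Applying (M) on $[t_0-r^2,t_N]$ gives $-\varepsilon_r\le-\eta r^2+\varepsilon_r$, which is false for small $r$. ∎

### A.1 Proof of Proposition 3.1

Let $\alpha=p+2$, and let $G$ be the right side of (3). By Lemma 1, it suffices to show that $\psi_i^N=P(i/N)$ is a $(0,s)$-barrier with $s=\max_{\bar B}G(\nabla P,D^2P)$.

If $X$ touches $\psi^N$ at $i$, write $X_j-X_i=\psi_j^N-\psi_i^N-\rho_j$ with $\rho_j\ge0$, and put $\rho=\sum_j\rho_j$. Then $LX_i=N^{-2}\Delta P-\rho$. Given a sequence of such pairs $(X,i)$, pass to a subsequence on which $i/N\to y$ and $N\rho$ converges in $[0,\infty]$.

If $N\rho\to0$, then $N^pS_i(X)\to2\sum_k|\partial_kP(y)|^p$, so $\limsup N^{p+2}F_i(X)\le G(\nabla P(y),D^2P)$. Otherwise $LX_i\le-c/N$ for some $c>0$, and (2) gives $N^{p+2}F_i(X)\to-\infty$. ∎

### A.2 Proof of Proposition 3.2

From now on $q<1$ and $\alpha=2p+2$. For uniformly bounded $f^N$, write $f^N\rightharpoonup\bar f$ if
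$$N^{-d}\sum_{i\in\mathcal G}f_i^N\varphi(i/N)\to\int\bar f\varphi\qquad\text{for all }\varphi\in C_c.$$
By the ergodic theorem, a bounded stationary field $f$ that vanishes off $\mathcal G$ satisfies $f\rightharpoonup\mathbb Ef_0$ almost surely. Put $\theta=\mathbb P(0\in\mathcal G)$.

Let $\pi_t(i,j)$ be the kernel of $e^{tL}$. Theorem 1 of Dario & Gu (2021) provides constants $\sigma,C>0$, and random times $\mathcal T_i$ with uniform stretched exponential tails, such that for $i,j\in\mathcal G$,

$$|\pi_t(i,j)-\theta^{-1}\bar\pi_t(i-j)|\le Ct^{-d/2-1/4}e^{-|i-j|^2/(Ct)}\quad\text{if }t\ge\max(\mathcal T_i,|i-j|).\tag{5}$$

Here $\bar\pi_t$ is the heat kernel of $(\sigma/\theta)\Delta$. By Borel–Cantelli, almost surely $\mathcal T_i\le N$ for all $|i|\le N^2$ and all large $N$.

Consequently, if $f^N\rightharpoonup\bar f$, $t>0$ and $i_N/N\to y$, then

$$(e^{tN^2L}f^N)_{i_N}\to\theta^{-1}(\bar\pi_t*\bar f)(y).\tag{6}$$

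To see this, apply (5) to the terms with $|j-i_N|\le RN$. The case $f^N=1$ shows that the remaining mass of the kernel tends to $\int_{|x|>R}\bar\pi_t$. Then let $R\to\infty$.

For a ball $B=B(z,r)$, let $\mathsf G_Nf$ be the solution of $-N^2Lw=f$ in $V_N$ with $w=0$ elsewhere.

**Lemma 2.** *Almost surely, the following hold for every ball. The constant $C$ and the function $\omega$ do not depend on the ball.*

*(a) $\limsup_N\|\mathsf G_N1\|_\infty\le Cr^2$.*

*(b) Suppose $f^N\rightharpoonup\sigma\Delta P$ in $B$. The solution of $N^2Lw=f^N$ in $V_N$, with $w=P(\cdot/N)$ elsewhere, satisfies $\|w-P(\cdot/N)\|_\infty\to0$.*

*(c) If $|f^N|\le4$ and $\limsup_N(rN)^{-d}\sum_{V_N}|f^N|\le\delta$, then $\limsup_N\|\mathsf G_Nf^N\|_\infty\le\omega(\delta)r^2$, where $\omega(\delta)\to0$ as $\delta\to0$.*

*Proof.* In the setting of (b), choose $\tilde P\in C_c^\infty$ equal to $P$ near $\bar B$. Extend $f^N$ by $(\sigma/\theta)\Delta\tilde P(i/N)$ off $V_N$, and set

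$$v=\int_0^\infty e^{-t}e^{tN^2L}\big(\tilde P(\cdot/N)-f^N\big)\,dt .$$

The bracket converges weakly to $\theta\tilde P-\sigma\Delta\tilde P$. By (6) and dominated convergence, $v-P(\cdot/N)\to0$ uniformly on $\bar V_N$. Moreover, $N^2Lv=f^N+v-P(\cdot/N)=f^N+o(1)$ on $V_N$.

For $f^N=1$ and $P=\theta|y-z|^2/(2d\sigma)$, the function $\mathsf G_N1+2v$ is thus subharmonic in $V_N$ for large $N$. This gives (a). Applying (a) and the maximum principle to $w-v$ gives (b).

For (c), let $\mathsf K_t$ be the semigroup of $N^2L$ killed outside $V_N$. For any $M>0$,

$$\mathsf G_N|f^N|=\int_0^{Mr^2}\mathsf K_t|f^N|\,dt+\mathsf K_{Mr^2}\mathsf G_N|f^N| .$$

Bound the integrand using (5). Bound the last term using (a) and $\mathsf K_t1\le\mathsf G_N1/t$. The upper limit of the sup norm is then at most
$$r^2\Big(\int_0^M\min(4,C\delta t^{-d/2})\,dt+C/M\Big).$$
Taking the infimum over $M$ defines $\omega$. ∎

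Let $\mu_{\rm leaf}$ be the probability that $0$ is a leaf of $\mathcal G$, which is positive because $q<1$. Put $\mu_{\deg}=\mathbb E[n_0;\,0\in\mathcal G]$ and

$$H^+(a)=\begin{cases}(\sigma a/\mu_{\rm leaf})^{p+1},&a\ge0,\\-(\sigma|a|/\mu_{\deg})^{p+1},&a<0.\end{cases}$$

We claim that every $P$ has a $(0,H^+(\Delta P))$-barrier on every ball. We obtain it from Lemma 2(b).

- If $\Delta P\ge0$, let $\beta=\sigma\Delta P/\mu_{\rm leaf}$. Take $f^N=\beta$ at leaves and $f^N=0$ elsewhere. Touching at a non-leaf gives $F_i\le0$. Touching at a leaf gives $LX_i\le\beta N^{-2}$, so $N^\alpha F_i\le\beta^{p+1}$.
- If $\Delta P<0$, let $\beta=\sigma|\Delta P|/\mu_{\deg}$ and $f_i^N=-\beta n_i$. Touching gives $LX_i/n_i\le-\beta N^{-2}$, so $N^\alpha F_i\le-\beta^{p+1}+o(1)$ by (2).

By Lemma 1, $\bar u$ is a subsolution of $u_t=H^+(\Delta u)$, and $\bar u(0,\cdot)\le u_0$. By symmetry, $\underline u(0,\cdot)\ge u_0$. These two initial bounds prove (i).

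For (ii), take $a,b>0$ with $pa+2(p+1)b=1$, and set
$$v=A(1+t)^{-a}e^{-\rho^2},\qquad\rho=|y|(1+t)^{-b}.$$
The inequality $v_t\ge H^+(\Delta v)$ reduces to

$$2b\rho^2-a\ge A^pe^{-p\rho^2}H^+(4\rho^2-2d).$$

For $\rho\ge\frac12$ and $a\le1/(16p+16)$, the left side is at least $1/(16p+16)$. The inequality therefore holds there once $A$ is small. For $\rho\le\frac12$, the right side is at most $A^pe^{-p}H^+(-1)<0$, so it holds after decreasing $a$.

For large $\lambda$, the supersolution $\lambda v(\lambda^pt,y)$ dominates $u_0$ initially. By comparison, $\bar u(t,\cdot)\le\lambda A(1+\lambda^pt)^{-a}$, which proves (ii). ∎

### A.3 Proof of Proposition 3.3

Now $d=2$ and $1\le p\le2$. In the next two lemmas, $\gamma$ is either $\tanh$ or the identity.

**Lemma 3.** *If $X$ touches $\psi$ at $i$, then $\gamma(S_i(X))LX_i\le\gamma(S_i(\psi))L\psi_i$.*

*Proof.* Let $S=\sum_{j=1}^n|y_j|^p$ with $n\le4$. We show that $\gamma(S)\sum_jy_j$ is nondecreasing in $y_1$. Concavity gives $\gamma(S)\ge S\gamma'(S)$. Young's inequality gives $p|y_1|^{p-1}|y_j|\le(p-1)|y_1|^p+|y_j|^p$. So for $y_1\ne0$ the derivative is at least

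$$\gamma'(S)\Big(S+p|y_1|^p-p\sum_{j\ge2}|y_1|^{p-1}|y_j|\Big)\ge\gamma'(S)(4-2p)|y_1|^p\ge0.\qquad∎$$

**Lemma 4.** *Let $V'\subset V\subset\mathcal G$ with $V$ finite, and let $b>0$. For any prescribed values outside $V$, there is $\psi$ with $L\psi=0$ on $V\setminus V'$ and*

$$\gamma(S_i(\psi))L\psi_i=n_ib\,\gamma(b^p),\qquad0<L\psi_i\le n_ib\qquad(i\in V').$$

*Proof.* For $y\in[0,b]^{V'}$, let $\psi[y]$ solve the Dirichlet problem with $L\psi_i=n_iy_i$ on $V'$ and $L\psi=0$ on $V\setminus V'$. By Brouwer's theorem, the map
$$y\mapsto\left(\frac{b\,\gamma(b^p)}{\gamma(\max\{b^p,S_i(\psi[y])\})}\right)_{i\in V'}$$
has a fixed point. At that point, $S_i<b^p$ would force $y_i=b$, contradicting (2). So the maximum equals $S_i$, and the claim follows. ∎

**The geometry of dead nodes.** Closing finitely many edges preserves almost sure events. By uniqueness of the infinite cluster, every infinite $K\subset\mathcal G$ with finite boundary is therefore cofinite.

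A *pocket* is a finite connected set $K$ with $|\partial K|\le2$. Let $U$ be the union of all pockets.

A *tripod* is a node of degree three from which three otherwise disjoint infinite paths start. No tripod lies in $U$. Tripods have positive density. Indeed, three neighbors of the origin are the corners of disjoint quadrants arranged in a pinwheel, and quadrants percolate for $q>\frac12$ (Grimmett, 1999, §11.5).

The graph $\mathcal G\subset\mathbb Z^2$ is recurrent. We use the following facts about recurrent networks (Lyons & Peres, 2016, Chapters 2 and 9). For an edge $ij$ there is a bounded function $g_{ij}$ with $Lg_{ij}=\delta_j-\delta_i$, unique up to a constant. Up to that constant, it is the effective resistance $R_{ij}$ times the probability of hitting $i$ before $j$. One has $R_{ij}<1$ unless $ij$ is a bridge, and

$$g_{ij}(k)-g_{ij}(l)=g_{kl}(i)-g_{kl}(j)\qquad\text{(reciprocity)}.$$

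By optional stopping, every component of $\{g_{ij}>c\}$ contains $i$, and every component of $\{g_{ij}<c\}$ contains $j$. So these sets are connected.

Call $ij$ *silent* if $g_{ij}$ is constant outside a finite set. In that case normalize $g_{ij}$ to have finite support. Summation by parts gives, for every function $W$,

$$W_j-W_i=\sum_kg_{ij}(k)\,LW_k.\tag{7}$$

The set $D$ of dead nodes consists of the nodes all of whose edges are silent. Leaves are dead. A function is *flat* at a node if it is constant on that node and its neighbors.

**Lemma 5.** *Almost surely:*

*(a) if $g_{ij}$ is flat at a tripod, then $ij$ is silent;*

*(b) all connected components of $U$ are finite;*

*(c) every $i\in D$ lies in a component of $U$, and that component contains the support of $g_{ij}$ for all $j\sim i$.*

*Proof.* Let $K$ be a component of the set where $g=g_{ij}$ is flat, so that $g\equiv c$ on $K\cup\partial K$. We claim that $|\partial K|\le2$.

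At a node of $\partial K\setminus\{i,j\}$, the function $g$ is harmonic and not flat. Such a node has neighbors in both $\{g>c\}$ and $\{g<c\}$. If $c$ is one of the extreme values $g(i),g(j)$, this forces $\partial K\subset\{i,j\}$. Otherwise $i,j\notin\partial K$. Three nodes of $\partial K$ would then form a $K_{3,3}$ minor with the connected sets $K$, $\{g>c\}$ and $\{g<c\}$, contradicting planarity. This proves the claim.

(a) If $K$ contains a tripod, it is not a pocket. So it is infinite, and hence cofinite.

(b) Let $K,K'$ be pockets with a node $k\in K'\cap\partial K$. Then $K\cup K'$ is a pocket. This is clear if $K\subset K'$. Otherwise the connected set $K\cup\{k\}$ contains a node of $\partial K'$, which must lie in $K$. Each pocket then contributes at most one node to $\partial(K\cup K')$.

An infinite component of $U$ would thus contain a strictly increasing sequence of pockets. Their union has at most two boundary nodes, so it is cofinite. This is impossible, since there are infinitely many tripods.

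(c) If $ij$ is silent, let $K$ be the infinite flat component of $g_{ij}$. Every component of $\mathcal G\setminus(K\cup\partial K)$ is a pocket, so $\operatorname{supp}g_{ij}\subset U$.

If $i\in D$, then $\sum_{j\sim i}g_{ij}-\delta_i$ is harmonic and finitely supported, hence zero. So $i$ lies in one of these supports, and therefore in $U$. Finally, $\{i\}\cup\{g_{ij}>0\}\cup\{g_{ij}<0\}$ is connected. ∎

**The other nodes see every slope.** Almost surely there is a harmonic map $\Phi:\mathcal G\to\mathbb R^2$ with $\Phi_i=i+o(|i|)$ (Berger & Biskup, 2007). Sublinear harmonic functions on $\mathcal G$ are constant (Benjamini et al., 2015, Theorem 1). Hence $\Phi$ is unique up to a constant and has stationary increments.

**Lemma 6.** *Fix $\xi\ne0$ and let $h=\xi\cdot\Phi$. Almost surely, every edge $ij$ of $\mathcal G$ with $h_i=h_j$ is silent.*

*Proof.* Let $kl$ be an edge with $h_k\ne h_l$. It is not a bridge, since a bridge cuts off a finite set and so carries no current. Closing it replaces $L$ by $L'W=LW+(W_l-W_k)(\delta_l-\delta_k)$. By uniqueness, the new harmonic function is, up to a constant,

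$$h'=h+c\,g_{kl},\qquad c=\frac{h_k-h_l}{1-R_{kl}}\ne0 .$$

Let $A_k$ be the event that $k$ is a tripod at which $h$ is not flat. We first show that $\mathbb P(A_0)>0$. If not, close an edge $kl$ as above, and pick a tripod of the new graph other than $k$ and $l$. It is also a tripod of the old graph. Both $h$ and $h'$ are flat there, so $g_{kl}$ is too. Lemma 5(a) and (7) then give $h_k=h_l$, a contradiction.

Now fix a lattice edge $ij$. Let $Z$ be the event that it belongs to $\mathcal G$ and $h_i=h_j$. Let $Z^*\subset Z$ be the event that, in addition, it is not silent.

On $Z^*\cap A_k$ with $k\ne i,j$, both $h$ and $g_{ij}$ are harmonic and not flat at $k$, the latter by Lemma 5(a). Each varies along at least two of the three edges at $k$, so both vary along some edge $kl$. By reciprocity, closing $kl$ changes $h_i-h_j$ by $c(g_{ij}(k)-g_{ij}(l))\ne0$. Therefore

$$\mathbb P(Z^*\cap A_k)\le\sum_{e\ni k}\mathbb P(Z\text{ holds, but fails after closing }e).$$

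Approximate $Z$ within probability $\eta$ by an event that depends on finitely many edges. For distant $e$, each summand is then at most $\eta+\eta/(1-q)$. So the right side tends to $0$ as $|k|\to\infty$. By mixing, the left side tends to $\mathbb P(Z^*)\mathbb P(A_0)$. Hence $\mathbb P(Z^*)=0$. ∎

**The cell problem.** Let $\Lambda$ be a component of $U$. For $i\in\Lambda\cap D$ and $f\in\mathbb R^\Lambda$, put
$$T_i(f)=\sum_{j\sim i}\Big|\sum_{k\in\Lambda}g_{ij}(k)f_k\Big|^p.$$
By (7) and Lemma 5(c), $S_i(W)=T_i(LW|_\Lambda)$ for every $W$. Consider the system

$$f_i=0\quad(i\in\Lambda\setminus D),\qquad f_i\,T_i(f)=n_i\quad(i\in\Lambda\cap D).\tag{8}$$

Lemma 4, with $\gamma$ the identity and $b=1$, gives a solution with $0\le f_i\le n_i$.

This solution is unique. Given solutions $f,f'$, let $W,W'$ vanish off $\Lambda$ and have Laplacians $f,f'$ on $\Lambda$. Suppose that $\lambda W-W'$ has a positive maximum for some $\lambda>1$. This function is harmonic on $\Lambda\setminus D$, so the maximum is attained at a dead node $i$. There $\lambda W$ touches $W'$, and Lemma 3 gives $\lambda^{p+1}n_i\le n_i$, which is false. Letting $\lambda\downarrow1$ gives $W\le W'$, and symmetry gives equality.

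Call the solution $m$, and put $m=0$ off $U$. This is a bounded stationary field that equals $1$ at leaves, so $\mu=\mathbb Em_0\in(0,4]$. Define

$$\kappa=(\sigma/\mu)^{p+1},\qquad H(a)=\kappa|a|^pa .$$

**Lemma 7.** *Almost surely, for every $z$ and every $P$ with $\xi=\nabla P(z)\ne0$, there are $(\varepsilon_r,H(\Delta P))$-barriers for $P$ on $B(z,r)$ with $\varepsilon_r=o(r^2)$.*

*Proof.* Up to a constant, $P(y)=\xi\cdot y+Q(y)$, where $Q$ is a quadratic form in $y-z$. Put
$$\beta=\sigma\Delta P/\mu,\qquad b=\beta N^{-2},\qquad h=\xi\cdot\Phi,\qquad Q_N=Q(\cdot/N).$$
We seek $\psi=h/N+w$, with $w=Q_N$ off $V_N$, such that

$$F_i(\psi)=b\tanh(|b|^p)\ \text{ on }V_N,\qquad\limsup_N\|w-Q_N\|_\infty=o(r^2).\tag{9}$$

By Lemma 3 and $\Phi_i=i+o(|i|)$, such a $\psi$ is the required barrier.

Statement (9) is invariant under a change of sign, so assume $\beta\ge0$. If $\beta=0$, take $w$ harmonic in $V_N$ and use Lemma 2(b). If $\beta>0$, Lemma 4 with $V'=V=V_N$ gives the first part of (9), with

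$$L\psi=Lw=bf,\qquad0<f\le4,\qquad f_i\tanh S_i(\psi)=n_i\tanh(b^p)\quad\text{on }V_N.\tag{10}$$

It remains to prove the second part. Below, $C$ may depend on $P$ but not on $r$, and $N$ is large in terms of $r$.

*Step 1: few nodes outside $D$ have small gates.* By Lemma 2(a), $|w|\le Cr^2$ on $\bar V_N$. Let $\mathcal E$ be the unnormalized Dirichlet form over the edges that meet $V_N$. Then

$$\mathcal E(w,w-Q_N)=-\sum_{V_N}(w-Q_N)Lw\le Cr^4,\qquad\mathcal E(Q_N,Q_N)\le Cr^4 .$$

Hence $\mathcal E(w,w)\le Cr^4$. So at most $Cr^3N^2$ of these edges have $|w_j-w_i|>\sqrt r/N$.

Call $i\in V_N\setminus D$ *bad* if $|\psi_j-\psi_i|<\sqrt r/N$ for all $j\sim i$. A bad node either meets one of the edges just counted, or has $\max_{j\sim i}|h_j-h_i|\le2\sqrt r$. Therefore

$$\limsup_N\frac{\#\{\text{bad nodes}\}}{(rN)^2}\le\delta_r:=Cr+C\,\mathbb P\Big(0\in\mathcal G\setminus D,\ \max_{j\sim0}|h_j-h_0|\le2\sqrt r\Big).$$

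This bound holds simultaneously for all $\xi$, $z$ and $r$. Indeed, by the ergodic theorem, almost surely the joint empirical law of $\mathbf 1_{\mathcal G\setminus D}$ and the increments of $\Phi$ converges weakly on every ball, and the displayed event is closed. For each $\xi\ne0$, Lemma 6 shows that the deterministic number $\delta_r$ tends to $0$ as $r\to0$.

*Step 2: $f$ is close to $m$ on average.* If $i\in V_N\setminus D$ is not bad, (10) gives

$$f_i\le\frac{4\tanh(\beta^pN^{-2p})}{\tanh(r^{p/2}N^{-p})}\to0=m_i .$$

Fix $R$. Consider the components $\Lambda$ of $U$ that lie in $V_N$, have at most $R$ nodes, and contain no bad node. Up to translation, they give only finitely many systems (8), since each $g_{ij}$ solves a Dirichlet problem on $\Lambda$.

At dead nodes of $\Lambda$ we have $S_i(\psi)=b^pT_i(f)$ with $T_i(f)$ bounded. So (10) gives $f_iT_i(f)=n_i+o(1)$. Thus $f|_\Lambda$ solves (8) up to a uniform error $o(1)$. By compactness and uniqueness, $f-m\to0$ uniformly on these components.

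Every node not yet covered is of one of the following kinds:

- it is bad, or shares a component of size at most $R$ with a bad node;
- it lies within distance $R$ of $\partial V_N$;
- it lies in a component of size greater than $R$.

Consequently,

$$\limsup_N\frac1{(rN)^2}\sum_{V_N}|f-m|\le\delta_r':=C\inf_R\Big(R\delta_r+\mathbb P(0\text{ lies in a component of }U\text{ of size}>R)\Big).$$

By Lemma 5(b), $\delta_r'\to0$ as $r\to0$.

*Step 3: conclusion.* Let $w^*$ solve $N^2Lw^*=\beta m$ in $V_N$, with $w^*=Q_N$ elsewhere. Since $\beta m\rightharpoonup\beta\mu=\sigma\Delta Q$, Lemma 2(b) gives $\|w^*-Q_N\|_\infty\to0$. Also $w-w^*=-\beta\,\mathsf G_N(f-m)$, so Lemma 2(c) gives
$$\limsup_N\|w-w^*\|_\infty\le\beta\,\omega(\delta_r')\,r^2=o(r^2).\qquad∎$$

**Completion of the proof.** SM A.2 gives $\bar u(0,\cdot)\le u_0$. By Lemmas 1 and 7, $\bar u$ satisfies the subsolution inequality for (4) whenever the test function has nonzero spatial gradient. We remove this restriction as in Barles & Georgelin (1995).

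Let $\bar u-\phi$ have a strict local maximum at $(t_0,z)$, with $t_0>0$. Maximize
$$\bar u(t,x)-k|x-y|^4-\phi(t,y)$$
over a small compact neighborhood of $(t_0,z,z)$. As $k\to\infty$, the maximizers $(t_k,x_k,y_k)$ converge to $(t_0,z,z)$.

- If $x_k\ne y_k$, maximality in $y$ gives $\nabla\phi(t_k,y_k)\ne0$. Testing $\bar u$ at $(t_k,x_k)$ with $\phi(t,x-x_k+y_k)$ gives $\phi_t\le H(\Delta\phi)$ at $(t_k,y_k)$.
- If $x_k=y_k$, maximality in $y$ gives $D^2\phi(t_k,y_k)\ge0$. Use $k|x-y_k|^4+\phi(t,y_k)$ as a test function for the inequality $\bar u_t\le H^+(\Delta\bar u)$ of SM A.2. This gives $\phi_t\le0\le H(\Delta\phi)$ at $(t_k,y_k)$.

Letting $k\to\infty$ shows that $\bar u$ is a subsolution of (4). By the reduction at the start of the SM, Proposition 3.3 follows. ∎

**Remark (discrete layers).** The time evolution entered the proofs only through (M), and only for small $\varepsilon$. We verify (M) for $X^{n+1}=X^n+F(X^n)$, in every dimension and for every $p\ge1$.

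Suppose that the maximum occurs at $(n+1,i)$, after the initial layer and with $i\in V_N$. After adding a constant to $\psi$, we have $X^n\le\psi$ on $\bar V_N$ and $X_i^{n+1}=\psi_i+aN^{-\alpha}$. The increments of $\psi$ are at most $2\varepsilon+o(1)$. Fix a small $\eta=\eta(d,p)$, and let $\varepsilon$ be small in terms of $\eta$.

First suppose that $X^n\ge\psi_i-\eta$ at $i$ and at all its neighbors. In this range $F_i$ has Lipschitz constant $O(\eta^p)$, so $X_i+F_i(X)$ is nondecreasing in $X_i$. Raising $X_i^n$ to $\psi_i$ then gives a function that touches $\psi$ at $i$ with $N^\alpha F_i\ge a$. This contradicts the barrier property.

Otherwise, the convex combination $X_i^{n+1}$ puts weight at least $c(d,p)>0$ on a value that is at most $\psi_i-\eta/2$. If $X_i^n$ is such a value, this holds because the gate is at most $\tanh(2d)$. If it is not, some neighbor is below $\psi_i-\eta$, and the gate is at least $\tanh((\eta/2)^p)$. In both cases
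$$X_i^{n+1}\le\psi_i+2\varepsilon-c\eta/2+o(1),$$
which is again a contradiction.
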